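# Double Experimental Design for Convex Bandits with a Hidden Low-Dimensional Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex bandits are harder than linear bandits in high dimension, but little is known about losses that depend on only a few unknown features. We study stochastic bandit convex optimization on an arbitrary convex body in $\mathbb R^d$, where the loss is $f(x)=g(B^\top x)$ and both the link $g$ and the matrix $B\in\mathbb R^{d\times k}$ are unknown. We design an algorithm, DouDesCvx, which combines one experimental design for the shape of the body with a second design for the recovered low-rank curvature. Its regret over $n$ rounds is $\tilde O((d+k\sqrt d)\sqrt n)$. We also prove a lower bound of $\Omega((d+(dk)^{2/3})\sqrt n)$. The minimax regret is therefore $\tilde\Theta(d\sqrt n)$, the linear bandit rate, for every $k\le\sqrt d$, and it is polynomially larger once $k$ exceeds $\sqrt d$ by a polynomial factor. To our knowledge, regret linear in $d$ was previously known only for $k=1$.

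## 1 Introduction

Bandit convex optimization is the problem of minimizing a convex function from noisy evaluations while paying for every point evaluated. A central question is how the regret depends on the dimension $d$. For linear losses the answer is $\tilde\Theta(d\sqrt n)$ (Dani et al., 2008). For general convex losses, $\tilde O(d^{3/2}\sqrt n)$ is attainable (Bakhtiari et al., 2026) and order $d^{4/3}\sqrt n$ is unavoidable (Rajaraman and Han, 2026).

Many high-dimensional losses, however, vary along only a few directions. A system may have hundreds of tuning parameters, while its cost responds to a handful of unknown combinations of them. With one hidden direction, Lattimore (2021) showed nonconstructively that the linear bandit rate is attainable. With two or more, we know of no bound better than those for general convex losses. We therefore ask: *how many hidden features can a convex loss have before it becomes harder than a linear one?*

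We answer this question with an algorithm that loosely resembles the double experimental design of Du, Huang and Sun (2023), which was introduced for multi-task pure exploration in linear bandits. Their first design is adapted to the arm set. It feeds a second-moment estimator, whose leading singular vectors reveal the representation shared by the tasks. Their second design works in that representation. The ambient dimension is then paid for once, instead of once per task. In our problem, the analogues of the tasks are the local Gaussian smoothings of $f$ along the learner's trajectory. Their Hessians share one $k$-dimensional range.

Three difficulties arise in our setting.

(i) The tasks need not be diverse. A hidden direction may show no curvature until late in the run, so $B$ cannot be learned in advance.

(ii) Exploration incurs regret. The first design must sit near an optimal point, which may be on the boundary of an arbitrary body.

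(iii) The minimizer can be about $d$ standard deviations from the sampling center. A spectral-norm bound on the Hessian error is too weak at that distance.

Our contributions are as follows.

- We give an explicit algorithm with regret $\tilde O((d+k\sqrt d)\sqrt n)$ on every convex body (Theorem 4.1). It needs no smoothness, Lipschitz, monotonicity or diversity assumption.
- We prove a lower bound of $\Omega((d+(dk)^{2/3})\sqrt n)$ (Theorem 5.1).
- Together, these results determine the minimax regret up to logarithms for all $k\le\sqrt d$. They also show that $\sqrt d$ is the threshold beyond which the linear rate is lost.

## 2 Related Work

**Bandit Convex Optimization.** Bubeck et al. (2017) used optimistic smoothing to obtain $\mathrm{poly}(d)\sqrt n$ regret in polynomial time. Lattimore and György (2023) developed a Gaussian second-order method with regret $\tilde O(d^{3/2}\sqrt n)$ for unconstrained stochastic problems, and Fokkema et al. (2024) extended the method to convex bodies. Bakhtiari et al. (2026) obtained the exponent $3/2$ against an adversary. See also He and Zhang (2026) on efficient algorithms, and the preprint of mt0-svg (2026), which announces optimal adversarial regret. By the lower bound of Rajaraman and Han (2026), no guarantee for the unrestricted class can be linear in $d$.

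**Bandits with Hidden Features.** The result of Lattimore (2021) for $k=1$ also covers adversarial links. For Thompson sampling with $k=1$, Bakhtiari et al. (2025) proved Bayesian regret $\tilde O(d^{5/2}\sqrt n)$ for monotone links, and Li (2026) obtained a polynomial bound without monotonicity. Djolonga et al. (2013) and Tyagi et al. (2016) treat smooth nonconvex links. They recover the subspace first, under a conditioning assumption, and their regret grows faster than $\sqrt n$. A recent preprint (arXiv:2612.34438) studies multi-index bandits with monotone links and known anchors. We assume only convexity and boundedness of the link.

**Ideas We Build On.** Besides the twice-played batch and spectral step of Du et al. (2023), we use the following.

- The Gaussian gradient and Hessian estimators come from Lattimore and György (2023). Lemma A.4 is a variant of their quadratic surrogate.
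- Barrier regularization for bandits is due to Abernethy et al. (2008). Gaussian smoothing as a regularizer follows Abernethy et al. (2014).
- Our curvature estimate is a form of Nyström approximation (Williams and Seeger, 2001).
- The first design rests on the mean-width estimates of Milman (2015) and Bizeul and Klartag (2025).
- Our hard instance is a rectangular version of the hidden tube of Rajaraman and Han (2026). Analyzing it through Fisher information is also their idea.

## 3 Problem Formulation

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm, and we set $|x|_A^2=x^\top Ax$. The vector $G$ is standard Gaussian. For a compact convex set $S\ni0$, let $h_S$ be its support function and $w(S)=\mathbb E\,h_S(G)$ its Gaussian width. If $0$ is interior to $S$, then $S^\circ$ is its polar and $\|\cdot\|_S=h_{S^\circ}$ is its gauge. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\log(dn)$.

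**Representation Learning for Bandit Convex Optimization (RepBCO).** The learner knows a convex body $K\subset\mathbb R^d$, a horizon $n$ and an integer $1\le k\le d$. In round $t$ it plays $X_t\in K$ and observes $f(X_t)+\zeta_t$. Given everything that precedes the observation, the noise $\zeta_t$ has mean zero and is $1$-sub-Gaussian. Let $x^*$ minimize $f$, and let $f^*=f(x^*)$. The regret is
$$\mathrm{Reg}_n=\mathbb E\sum_{t=1}^n\big(f(X_t)-f^*\big).$$

**Assumption 3.1 (Hidden Representation).** The loss $f:K\to[0,1]$ is continuous and convex, and $f(x)=g(B^\top x)$ for some unknown $B\in\mathbb R^{d\times k}$ and unknown function $g$.

Linear losses satisfy this assumption with $k=1$. For $k=d$ the representation imposes no restriction.

## 4 Representation Learning for Bandit Convex Optimization

### 4.1 Algorithm DouDesCvx

DouDesCvx runs in phases whose number of steps $N$ doubles. Let $\alpha$ be the absolute constant in Lemma C.1, and let $L=\lceil C_0\log(2dn)\rceil$ for a sufficiently large absolute constant $C_0$. The parameters are
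$$\begin{gathered}F=dL,\qquad W=dL^{\alpha+3},\qquad D=LW,\qquad \rho=L^{\alpha+8}(d+k\sqrt d),\\ \eta=\frac{F}{\rho\sqrt N},\qquad \beta=\frac{\eta}{L^2D},\qquad a=\frac{kL\eta}{d},\qquad \tau=L^2\sqrt{ND}.\end{gathered}\tag{1}$$

**The first design.** Let $R(x)=\log\mathrm{vol}((K-x)^\circ)$ be the universal barrier of $K$ (Nesterov and Nemirovskii, 1994). Each phase has a center $c\in\operatorname{int}K$ and searches the cap
$$\mathrm{Cap}(c)=\{x\in K:\langle\nabla R(c),c-x\rangle\le F\}.$$
Let $\Omega$ be the translate of $(K-c)^\circ$ with centroid zero. Let $\Sigma$ be the covariance of the uniform distribution on $\Omega$, and put $\Omega_0=\Sigma^{-1/2}\Omega$. Define
$$T=\frac{\Sigma^{-1/2}}{L\,w(\Omega_0)},\qquad U=\tfrac{31}{32}\,T^{-1}(\mathrm{Cap}(c)-c),\qquad \Phi(\vartheta)=\mathbb E\,h_U\big(\vartheta+\tfrac dWG\big).\tag{2}$$
Within the phase, a vector $u$ stands for the action $c+Tu$. In these coordinates a standard Gaussian around any point of $U$ is feasible with high probability, while $U$ has width only $\tilde O(d)$. We write $\Phi^*$ for the convex conjugate of $\Phi$.

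**The second design.** The algorithm keeps a precision matrix $P_t\succeq I$, which narrows the Gaussian wherever curvature has been found. Curvature is collected over *dyadic blocks*, the sets $\{i2^j+1,\dots,(i+1)2^j\}\subseteq[N]$.

> **Algorithm 1: DouDesCvx** (stop after $n$ rounds)
>
> 1. Let $c$ minimize $R$, and let $N$ be the largest power of two with $N\le\rho^2$.
> 2. Compute $T,U,\Phi$ by (2). Set $P_1=I$ and $\Psi_1(u)=R(c+Tu)+\Phi^*(u)$.
> 3. For $t=1,\dots,N$:
>    - Let $\mu_t$ minimize $\Psi_t$ over $U$, and let $(\xi_t,y_t)=\texttt{Probe}(\mu_t,P_t)$.
>    - For each dyadic block $\mathcal I$ ending at $t$, let $(Q_{\mathcal I},C_{\mathcal I})=\texttt{CurvRecover}(\mathcal I)$.
>    - Summing over these blocks, set $\Psi_{t+1}=\Psi_t+\eta y_t\langle\xi_t,\cdot\rangle+\beta\sum Q_{\mathcal I}$ and $P_{t+1}=P_t+a\sum C_{\mathcal I}$.
> 4. Draw $L$ independent uniform indices $t\in[N]$, and play each corresponding action $c+T\mu_t$ for $N$ rounds.
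> 5. Replace $c$ by the action among these with the smallest average observation. Double $N$ and return to line 2.

> **Algorithm 2: Probe$(\mu,P)$**
>
> 1. Draw $\xi\sim\mathcal N(0,P)$ and an independent $G$. Set $x=c+T\big(\mu+P^{-1}\xi+G/(nd)\big)$.
> 2. If $x\in K$, play $x$ and let $y$ be the observation clipped to $[-L,L]$. Otherwise play $c$ and set $y=0$.
> 3. Return $(\xi,y)$.

> **Algorithm 3: CurvRecover$(\mathcal I)$**, with $P=P_{\max\mathcal I}$
>
> 1. For each $s\in\mathcal I$, obtain a fresh $(\xi,y)=\texttt{Probe}(\mu_s,P_s)$ and set $\hat H_s=y(\xi\xi^\top-P_s)$. Let $\hat M=\sum_{s\in\mathcal I}\hat H_s$.
> 2. Diagonalize: $\hat Mv_i=\Lambda_iPv_i$ with $v_i^\top Pv_j=\mathbf 1\{i=j\}$. Keep the indices with $\Lambda_i\ge2\tau$.
> 3. Repeat line 1 with fresh probes to obtain $\hat H'_s$ and $\hat M'$.
> 4. Summing over the kept indices, return
> $$Q_{\mathcal I}(u)=\sum_i\frac1{\Lambda_i}\Big(\sum_{s\in\mathcal I}v_i^\top\hat H_s'(u-\mu_s)\Big)^2,\qquad C_{\mathcal I}=\sum_i\frac{\hat M'v_iv_i^\top\hat M'}{\Lambda_i}.$$

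The function $Q_{\mathcal I}$ is a nonnegative quadratic whose second-order part is $u^\top C_{\mathcal I}u$. As in the contextual subroutine of Du et al. (2023), the same batch is played twice. Here the first pass selects the directions and the second measures along them.

### 4.2 Theoretical Performance of DouDesCvx

The baseline is to ignore the representation and use the $\tilde O(d^{3/2}\sqrt n)$ guarantee for general convex losses.

**Theorem 4.1.** *Under Assumption 3.1, on every convex body and for every horizon, DouDesCvx satisfies*
$$\mathrm{Reg}_n\le L^{\alpha+9}\,(d+k\sqrt d)\sqrt n .$$

**Remark 1.** The term $d\sqrt n$ is needed even for linear losses, and the nonlinear link adds a separate term $k\sqrt{dn}$. Only an upper bound on the number of features is required. Running the algorithm with $k=\lfloor\sqrt d\rfloor$ is therefore near-optimal for all smaller $k$ at once. The bound improves on $d^{3/2}\sqrt n$ for $k\ll d$. For $k\ll d^{5/6}$, it is below the lower bound for the unrestricted class.

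**Remark 2.** By convexity, the average action has expected error at most $\varepsilon$ after $\tilde O((d^2+dk^2)/\varepsilon^2)$ rounds. This gives a pure exploration guarantee as well.

**Technical Novelty.**

(i) The barrier makes every iterate a valid center for the next design. The first design can thus stay fixed throughout a phase, and it is recomputed only logarithmically often.

(ii) A Hessian estimate with spectral error $\tau$ may be wrong by $\tau D^2$ at the minimizer, which would cost about $d^{3/2}\sqrt N$ in regret. The second pass replaces this error by a multiple of the trace of the true curvature (Lemma A.6).

(iii) We never show that $B$ is recovered. We bound the total curvature met by the probes with a log-determinant of rank $k$ (Lemma A.7). This replaces the diversity assumption.

## 5 Lower Bound

**Theorem 5.1.** *There are absolute constants $c_0,C>0$ with the following property. Let $K$ be the Euclidean unit ball, let the noise be standard Gaussian, and let $1\le k\le d$ and $n\ge C(dk)^2$. For every algorithm, some loss satisfying Assumption 3.1 gives*
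$$\mathrm{Reg}_n\ge c_0\big(d+(dk)^{2/3}\big)\sqrt n .$$

**Remark 3.** In both theorems, the second term overtakes the first at $k=\sqrt d$. For $k\ge d^{1/2+\epsilon}$, the regret is at least of order $d^{1+2\epsilon/3}\sqrt n$. The case $k=d$ of Theorem 5.1 is the rate of Rajaraman and Han (2026). The dependence on $k$ is what locates the threshold.

## 6 Conclusion and Future Work

A convex loss with up to $\sqrt d$ hidden features has the same stochastic minimax regret as a linear loss, up to logarithms, and the exponent of this threshold is sharp. Three questions remain.

- For $k>\sqrt d$, our bounds differ by a factor $(k/\sqrt d)^{1/3}$, up to logarithms.
- Replaying a batch requires a fixed loss, so our result does not cover adversarial links.
- The algorithm consists of convex programs, eigendecompositions and integrals. We analyze their exact versions and make no claim about running time.

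# Appendix

## A Proofs for Algorithm DouDesCvx

If $n\le\rho^2$, Theorem 4.1 follows from $\mathrm{Reg}_n\le n$. So assume $n>\rho^2$. A phase uses at least $2N$ rounds, so every phase that starts has $\rho^2/2<N\le n$. We let the last phase finish, which can only increase the regret.

Let $J=1+\log_2N$, the number of dyadic blocks containing a given step. By the choice of $C_0$, we may assume that $12J\le L$, that $L$ exceeds any required absolute constant, and that $e^{-L}$ is below any required fixed power of $1/(2dn)$. Put $\kappa=a/\beta$. Substitution in (1) gives
$$N\ge D^2,\qquad\eta\sqrt N\le\frac{\min\{1,\sqrt d/k\}}{L^{\alpha+7}},\qquad a\tau\le L^{-2},\qquad\kappa=kL^{\alpha+7},\qquad\kappa F\le D^2.\tag{3}$$

### A.1 Planning the First Design

Write $\mathcal B(x',x)=R(x')-R(x)-\langle\nabla R(x),x'-x\rangle$.

**Lemma A.1 (Barrier).** *The function $R$ is smooth and convex on $\operatorname{int}K$. For $x\in\operatorname{int}K$ and $x'\in K$:*

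*(i) $\nabla R(x)/(d+1)$ is the centroid of $(K-x)^\circ$. In particular, $\langle\nabla R(x),x'-x\rangle\le d+1$.*

*(ii) $R((1-s)x'+sx)\le R(x)+d\log(1/s)$ for $0<s\le1$.*

*(iii) If $x'\in\operatorname{int}K$, then $\langle\nabla R(x),x-x'\rangle\le2\mathcal B(x',x)+2d$.*

*Proof.* In polar coordinates,
$$e^{R(x)}=\frac1d\int_{S^{d-1}}\Big(\max_{z\in K}\langle z-x,v\rangle\Big)^{-d}dv.$$
The integrand is log-convex in $x$, so $R$ is convex. Differentiating gives $\nabla e^{R(x)}=(d+1)\int_{(K-x)^\circ}z\,dz$, which proves (i). Claim (ii) follows from the inclusion $K-((1-s)x'+sx)\supseteq s(K-x)$.

For (iii), apply convexity and (ii) at the midpoint of $x$ and $x'$. This gives $R(x)-\frac12\langle\nabla R(x),x-x'\rangle\le R(x')+d\log2$, which rearranges to the claim. ∎

**Lemma A.2 (First Design).** *We have $\mathbb E\|TG\|_{K-c}=1/L$ and $w(U)\le W$.*

*Proof.* Let $b=\nabla R(c)/(d+1)$. By Lemma A.1(i), $\|z\|_{K-c}=h_\Omega(z)+\langle b,z\rangle$. Hence $\mathbb E\|TG\|_{K-c}=\mathbb E\,h_\Omega(TG)=1/L$.

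For $x\in\mathrm{Cap}(c)$, the same identity gives $h_\Omega(x-c)\le1+L$. Therefore
$$U\subseteq(1+L)T^{-1}\Omega^\circ=(1+L)L\,w(\Omega_0)\,\Omega_0^\circ .$$
Lemma C.1 now gives $w(U)\le W$. ∎

### A.2 Local Models of the Loss

Fix a phase and condition on everything before it.

**Lemma A.3 (Probes).** *There is a smooth convex $1$-Lipschitz function $\varphi:\mathbb R^d\to\mathbb R$ with the following properties.*

*(i) For $u\in U$, we have $0\le\varphi(u)-f(c+Tu)\le1/n$.*

*(ii) We have $\nabla^2\varphi\preceq nd\,I$, and all these Hessians have range in one subspace of dimension at most $k$.*

*(iii) In a probe with $\mu\in U$ and $P\succeq I$, conditionally on the past, $\mathbb E[y\mid\xi]-\varphi(\mu+P^{-1}\xi)$ has $L^2$ norm at most $n^{-3}$. The expected loss of the probe is at most $\mathbb E\varphi(\mu+P^{-1}\xi)+n^{-3}$.*

*Proof.* Let $K_1=c+\frac{63}{64}(K-c)$. For $x\in K_1$ we have $x+\frac1{64}(K-c)\subseteq K$. So every subgradient $v$ of $f$ at $x$ satisfies $\langle v,z\rangle\le64\|z\|_{K-c}$ for all $z$. Since $x$ is interior, $v$ also lies in the range of $B$.

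Let $\bar f$ be the supremum of the supporting affine functions at points of $K_1$, and put $\varphi_0(u)=\bar f(c+Tu)$. Then $\bar f=f$ on $K_1$. The function $\varphi_0$ is convex and depends only on $B^\top Tu$. By Lemmas A.2 and C.2(ii), its Lipschitz constant is at most $64\sqrt{2\pi}/L\le1$.

Define $\varphi(u)=\mathbb E\,\varphi_0(u+G/(nd))$. Jensen's inequality and the Lipschitz bound give (i). Gaussian integration by parts gives (ii).

The perturbation $Z=P^{-1}\xi+G/(nd)$ has covariance at most $2I$. By Lemma C.2(ii), $\|TZ\|_{K-c}\le7/\sqrt L\le1/64$ with probability at least $1-e^{-L}$. On this event the action lies in $K_1$, and clipping changes the conditional mean of the observation by at most $e^{-L}$. Off this event, use $|y|\le L$ and $|\varphi_0(\mu+Z)|\le1+|Z|$. By Cauchy–Schwarz, both errors in (iii) are at most $C(L+\sqrt d)e^{-L/4}\le n^{-3}$. ∎

For each step $s$, take $\xi\sim\mathcal N(0,P_s)$ and $u_\xi=\mu_s+P_s^{-1}\xi$. With expectations over $\xi$ only, define
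$$\begin{aligned}\Delta_s&=\mathbb E\varphi(u_\xi)-f^*,& g_s&=\mathbb E\nabla\varphi(u_\xi)=\mathbb E[\varphi(u_\xi)\xi],\\ \omega_s&=\operatorname{tr}(P_s^{-1}H_s),& H_s&=\mathbb E\nabla^2\varphi(u_\xi)=\mathbb E[\varphi(u_\xi)(\xi\xi^\top-P_s)].\end{aligned}$$
By Jensen's inequality, $\Delta_s\ge f(c+T\mu_s)-f^*\ge0$. By Lemma A.3(iii) and Cauchy–Schwarz,
$$0\preceq H_s\preceq\sqrt2(L+1)P_s\preceq\tau P_s.$$

**Lemma A.4 (Quadratic Minorant).** *If $|u-\mu_s|_{P_s}\le D$, then*
$$\langle g_s,u-\mu_s\rangle+\frac{|u-\mu_s|_{H_s}^2}{4LD}\le\varphi(u)-f^*-\Delta_s+2\omega_s+\frac1n .$$

*Proof.* Change coordinates so that $\mu_s=0$ and $P_s=I$. The bound $\nabla^2\varphi\preceq nd\,I$ persists, because the original $P_s$ is at least $I$.

Put $\lambda=1/(LD)$, $G_r=(1-r)G+ru$ and $\chi(r)=\mathbb E\varphi(G_r)$. Then $\chi(1)=\varphi(u)$, $\chi(0)=f^*+\Delta_s$ and $\chi'(0)=\langle g_s,u\rangle-\omega_s$. Since $u-G_r=(1-r)(u-G)$,
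$$\chi(1)-\chi(0)-\chi'(0)=\int_0^1(1-r)\chi''(r)\,dr\ge\int_0^\lambda\mathbb E\,|u-G_r|^2_{\nabla^2\varphi(G_r)}\,dr .$$

The set $\mathcal A=\{z:|z|^2\le5dL,\ |\langle z,u\rangle|\le D\sqrt{2L}\}$ contains $G$ with probability at least $1-3e^{-L}$. For $z\in\mathcal A$ and $r\le\lambda$, the logarithm of the density ratio of $G_r$ to $G$ is at least
$$\frac{|z|^2}2-\frac{|z-ru|^2}{2(1-r)^2}\ge-\frac32r|z|^2-2r|\langle z,u\rangle|-r^2D^2\ge-\log2 .$$
Now use $|u-z|_A^2\ge\frac12|u|_A^2-|z|^2\operatorname{tr}A$, valid for $A\succeq0$. The last integral is at least
$$\frac\lambda2\,\mathbb E\big[\mathbf 1_{\mathcal A}(G)\,|u-G|^2_{\nabla^2\varphi(G)}\big]\ge\frac\lambda4\big(|u|_{H_s}^2-3e^{-L}ndD^2\big)-\frac{5\lambda dL}2\,\omega_s\ge\frac\lambda4|u|^2_{H_s}-\frac1n-\omega_s .$$
Rearranging proves the lemma. ∎

### A.3 Curvature Recovery

Call the phase *well started* if $x^*\in\mathrm{Cap}(c)$ and $f(c)-f^*\le\rho/\sqrt N$. We assume this until the end of Section A.4. Our comparator is
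$$u^\circ=\big(1-\tfrac1n\big)\tfrac{31}{32}\,T^{-1}(x^*-c)+\tfrac1n\mu_1\in U,$$
which is fixed at the start of the phase. Let $\mathbf 1_s$ be the indicator of $|u^\circ-\mu_s|_{P_s}\le D$. For a block $\mathcal I$, let $M=\sum_{s\in\mathcal I}H_s$ and $P=P_{\max\mathcal I}$. Note that $P_s\preceq P$ for all $s\in\mathcal I$.

Let $\mathcal E$ be the event that the following hold for all $t\le N$, all blocks, and all kept vectors $v_i$:
$$\Big|\sum_{s\le t}\mathbf 1_s\langle y_s\xi_s-g_s,u^\circ-\mu_s\rangle\Big|\le L^2D\sqrt N,\tag{4}$$
$$-\tau P\preceq\hat M-M\preceq\tau P,\qquad-\tau P\preceq\hat M'-M\preceq\tau P,\tag{5}$$
$$\Big|\sum_{s\in\mathcal I}\mathbf 1_s\,v_i^\top(\hat H'_s-H_s)(u^\circ-\mu_s)\Big|\le L^2D\sqrt N.\tag{6}$$

**Lemma A.5 (Concentration).** $\Pr[\mathcal E]\ge1-n^{-4}$.

*Proof.* We apply Lemma C.3 to each sum. For (5) and (6), we condition on the history at the start of the relevant pass. This fixes $P$ and all pairs $(\mu_s,P_s)$ in the block. For the second pass it also fixes the vectors $v_i$.

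Each estimate is $y$, with $|y|\le L$, times a Gaussian polynomial of degree at most two. The terms in (4) and (6) have sub-exponential norm at most $CLD$. Taking $x=L$ in Lemma C.3 gives a deviation of at most $CL^{3/2}D\sqrt N$.

For (5), take a $\frac14$-net of $\{v:|v|_P=1\}$ with at most $9^d$ points. Each $v^\top\hat H_sv$ and $v^\top\hat H'_sv$ has sub-exponential norm at most $CL$. Taking $x=3d+L$ gives a spectral deviation, relative to $P$, of at most $CL^{3/2}\sqrt{Nd}$.

By Lemma A.3(iii), the total bias of each sum is at most $CNDn^{-3}\le1$. A union bound leaves a failure probability of at most $CNde^{-L}$. ∎

**Lemma A.6 (One Block).** *On $\mathcal E$, every block satisfies*
$$C_{\mathcal I}\succeq\tfrac12M-4\tau P,\qquad\operatorname{tr}(P^{-1}C_{\mathcal I})\le8\sum_{s\in\mathcal I}\omega_s.$$
*If also $\mathbf 1_s=1$ for all $s\in\mathcal I$, then*
$$Q_{\mathcal I}(u^\circ)\le\sum_{s\in\mathcal I}\big(3|u^\circ-\mu_s|^2_{H_s}+D\omega_s\big).$$

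*Proof.* Change coordinates so that $P=I$. Then $\operatorname{tr}M\le\sum_{s\in\mathcal I}\omega_s$. Let $V$ have columns $v_i/\sqrt{\Lambda_i}$ for the kept indices. From (5) and $\Lambda_i\ge2\tau$,
$$\|V\|^2\le\frac1{2\tau},\qquad V^\top MV\preceq\tfrac32I,\qquad\sum_i\Lambda_i\le2\sum_iv_i^\top Mv_i\le2\operatorname{tr}M .$$

For any vector $z$,
$$z^\top C_{\mathcal I}z=|V^\top\hat M'z|^2\ge\tfrac12|V^\top\hat Mz|^2-|V^\top(\hat M'-\hat M)z|^2\ge\tfrac12z^\top(\hat M-2\tau I)z-2\tau|z|^2 .$$
Together with $\hat M\succeq M-\tau I$, this proves the first claim. The second follows from
$$\operatorname{tr}C_{\mathcal I}\le\sum_i\frac{(\Lambda_i+2\tau)^2}{\Lambda_i}\le4\sum_i\Lambda_i.$$

For the third, let $m=\sum_{s\in\mathcal I}H_s(u^\circ-\mu_s)$ and $q=\sum_{s\in\mathcal I}|u^\circ-\mu_s|^2_{H_s}$. Cauchy–Schwarz gives $\langle v,m\rangle^2\le|v|_M^2\,q$ for every $v$, so $|V^\top m|^2\le\frac32q$. By (6),
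$$Q_{\mathcal I}(u^\circ)\le2|V^\top m|^2+2L^4D^2N\sum_i\frac1{\Lambda_i}\le3q+\frac{2L^4D^2N}{4\tau^2}\sum_i\Lambda_i\le3q+D\operatorname{tr}M.\qquad∎$$

The next lemma is the only place where the rank of $B$ is used.

**Lemma A.7 (Second Design).** *On $\mathcal E$, we have $\eta\sum_{s\le N}\omega_s\le d$, and each $P_t$ has at most $kL^2$ eigenvalues larger than $2$.*

*Proof.* Let $S_t=I+a\sum_{s<t}H_s$. The interval $[t-1]$ is a disjoint union of at most $J$ dyadic blocks. Apply Lemma A.6 to these blocks and drop the other matrices $C_{\mathcal I}\succeq0$. This gives
$$P_t\succeq\tfrac12S_t-4a\tau JP_t.$$
By (3), $4a\tau J\le1$ and $aH_t\preceq P_t$. Hence $S_t\preceq4P_t$ and $S_{t+1}\preceq5P_t$. Therefore
$$a\sum_{t\le N}\omega_t\le5\sum_{t\le N}\operatorname{tr}\big(S_{t+1}^{-1}(S_{t+1}-S_t)\big)\le5\log\det S_{N+1}\le5k\log(1+n^2d)\le kL ,$$
where the third inequality uses Lemma A.3(ii) and $a\le1$. Since $a=kL\eta/d$, the first claim follows.

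By concavity of $\log\det$ and the trace bound in Lemma A.6,
$$\log\det P_t\le8aJ\sum_{s\le N}\omega_s\le8JkL.$$
The second claim follows from $P_t\succeq I$ and $12J\le L$. ∎

### A.4 Elimination with the Recovered Curvature

By Jensen's inequality and Lemma A.2, $h_U\le\Phi\le h_U+d$. So $\Phi^*$ is infinite outside $U$ and takes values in $[-d,0]$ on $U$. The rest of $\Psi_t$ is smooth near $U$. Optimality of $\mu_t$ therefore means that $\vartheta_t=-\nabla(\Psi_t-\Phi^*)(\mu_t)$ is a subgradient of $\Phi^*$ at $\mu_t$. For $u\in U$,
$$\Psi_t(u)-\Psi_t(\mu_t)=\mathcal B(c+Tu,c+T\mu_t)+\big[\Phi^*(u)-\Phi^*(\mu_t)-\langle\vartheta_t,u-\mu_t\rangle\big]+\frac{|u-\mu_t|^2_{P_t-I}}{\kappa},\tag{7}$$
and all three terms are nonnegative. Define
$$\mathrm{st}_t=\sup_{u\in U}\big\{\eta y_t\langle\xi_t,\mu_t-u\rangle-\Psi_t(u)+\Psi_t(\mu_t)\big\}\ge0 .$$

**Lemma A.8 (Stability).** *There is an event $\mathcal F$ of probability at least $1-n^{-4}$ such that $\sum_{t\le N}\mathrm{st}_t\le3d$ on $\mathcal E\cap\mathcal F$.*

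*Proof.* Write $\xi_t=\xi'_t+\xi''_t$, where $\xi_t''$ is the projection onto the eigenspaces of $P_t$ with eigenvalue larger than $2$. On those eigenspaces $P_t-I\succeq P_t/2$. Pair $\xi_t'$ with the second term of (7) and $\xi_t''$ with the third, and take the two suprema separately. This gives
$$\mathrm{st}_t\le\psi_t(-\eta y_t\xi'_t)+\tfrac12\kappa\eta^2L^2|\xi''_t|^2_{P_t^{-1}},\qquad\text{where }\psi_t(v)=\Phi(\vartheta_t+v)-\Phi(\vartheta_t)-\langle v,\mu_t\rangle .$$

*The second term.* Given the past, $|\xi''_t|^2_{P_t^{-1}}$ is chi-squared with some number $r_t$ of degrees of freedom. It is at most $2r_t+3L$ except with probability $e^{-L}$. On $\mathcal E$ we have $r_t\le kL^2$. By (3), these terms then sum to at most $\frac32N\eta^2\kappa kL^4\le d$.

*The first term.* The function $\psi_t$ is convex and nonnegative, and $|y_t|\le L$. Hence
$$\psi_t(-\eta y_t\xi_t')\le Z_t:=\Phi(\vartheta_t+\eta L\xi_t')+\Phi(\vartheta_t-\eta L\xi_t')-2\Phi(\vartheta_t).$$
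Let $\sigma=d/W$ and $\sigma'=(\sigma^2+2\eta^2L^2)^{1/2}$. The covariance of $\xi_t'$ is at most $2I$. By Lemma C.2(i) and subadditivity of $h_U$, conditionally on the past,
$$\mathbb EZ_t\le2\,\mathbb E\big[h_U(\vartheta_t+\sigma'G)-h_U(\vartheta_t+\sigma G)\big]\le2(\sigma'-\sigma)W\le\frac{2\eta^2L^2W^2}d .$$
By (3), these conditional means sum to at most $d$.

Moreover, $0\le Z_t\le\eta L\,(h_U(\xi_t')+h_U(-\xi_t'))$, which has sub-exponential norm at most $C\eta LW$ by Lemma C.2(ii). Lemma C.3 bounds the deviation of $\sum_tZ_t$ by $C\eta LW\sqrt{NL}\le d$, except with probability $2e^{-L}$. ∎

**Lemma A.9 (One Phase).** *On $\mathcal E\cap\mathcal F$, we have $\sum_{t\le N}\Delta_t\le\rho\sqrt N/16$, and $x^*\in\mathrm{Cap}(c+T\mu_t)$ for every $t\le N$.*

*Proof.* Let $\Gamma_t=\Psi_t(u^\circ)-\min_U\Psi_t\ge0$. We prove by induction that
$$\Gamma_t+\eta\sum_{s<t}\Delta_s\le F/16\qquad(1\le t\le N+1).\tag{8}$$
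Lemma A.1(ii) gives $\Gamma_1\le d\log n+d$, which is the base case.

Suppose that (8) holds up to step $t\le N$. The diameter of $U$ is at most $2\sqrt{2\pi}\,W$ by Lemma C.2(ii). For $s\le t$, (7) and (3) give
$$|u^\circ-\mu_s|_{P_s}^2\le8\pi W^2+\kappa F/16\le D^2 .$$
Thus $\mathbf 1_s=1$ for all $s\le t$. Since every $Q_{\mathcal I}$ is nonnegative, the definition of $\mathrm{st}_s$ gives
$$\Gamma_{t+1}\le\Gamma_1+\sum_{s\le t}\big(\eta y_s\langle\xi_s,u^\circ-\mu_s\rangle+\mathrm{st}_s\big)+\beta\sum_{\mathcal I\subseteq[t]}Q_{\mathcal I}(u^\circ).$$
Each step lies in $J\le L/12$ blocks. By Lemma A.6, the last term is at most
$$\eta\sum_{s\le t}\Big(\frac{|u^\circ-\mu_s|^2_{H_s}}{4LD}+\omega_s\Big).$$
Now apply (4) and Lemma A.4. The quadratic terms cancel, leaving
$$\Gamma_{t+1}+\eta\sum_{s\le t}\Delta_s\le\Gamma_1+\eta N\big(\varphi(u^\circ)-f^*+\tfrac1n\big)+3\eta\sum_{s\le t}\omega_s+\eta L^2D\sqrt N+\sum_{s\le t}\mathrm{st}_s .$$
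The phase is well started, so convexity and Lemma A.3(i) give $\varphi(u^\circ)-f^*\le\rho/(32\sqrt N)+2/n$. By (3) and Lemmas A.7 and A.8, the right side is at most
$$(d\log n+d)+(F/32+3)+3d+d+3d\le F/16 .$$
This proves (8). The first claim follows because $F/\eta=\rho\sqrt N$.

For the second claim, let $c'=c+T\mu_t$ and $x^\circ=c+Tu^\circ$. By (7) and (8), $\mathcal B(x^\circ,c')\le F/16$. Lemma A.1(iii) then gives $\langle\nabla R(c'),c'-x^\circ\rangle\le F/8+2d$. The point $x^\circ$ is a convex combination of $x^*$, with weight at least $1/2$, and another point of $K$. By Lemma A.1(i),
$$\langle\nabla R(c'),c'-x^*\rangle\le2\,(F/8+2d+d+1)\le F.\qquad∎$$

### A.5 Proof of Theorem 4.1

The first center is the Santaló point of $K$, where $\nabla R=0$. Its cap is all of $K$, and $\rho/\sqrt N\ge1$. So the first phase is well started.

Consider a well-started phase, and suppose that $\mathcal E\cap\mathcal F$ holds. By Lemma A.9, at least half of the steps satisfy $f(c+T\mu_t)-f^*\le\rho/(8\sqrt N)$. Except with probability $2^{-L}+2Le^{-L}$, line 4 draws such a step and estimates all $L$ values within $\sqrt{2L/N}$. The next center $c'$ then satisfies
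$$f(c')-f^*\le\frac{\rho}{8\sqrt N}+2\sqrt{\frac{2L}N}\le\frac{\rho}{\sqrt{2N}} .$$
Its cap contains $x^*$ by Lemma A.9. So the next phase is well started with probability at least $1-n^{-3}$.

Each pair $(\mu_t,P_t)$ is probed $1+2J\le L$ times. Each such probe has conditional expected regret at most $\min\{1,\Delta_t+n^{-3}\}$. Line 4 has conditional expected regret at most $L\sum_t\min\{1,\Delta_t\}$. A well-started phase therefore has expected regret at most
$$2L\big(\rho\sqrt N/16+1\big)\le L\rho\sqrt N/4.$$

The values of $\sqrt N$ sum to at most $3.5\sqrt n$. There are at most $L$ phases and at most $4Ln$ rounds, so the phases that are not well started contribute at most $4L^2n^{-2}\le1$. Altogether, $\mathrm{Reg}_n\le L\rho\sqrt n$. ∎

## B Proof of Theorem 5.1

Theorem 24.2 of Lattimore and Szepesvári (2020) states that, on the unit ball with Gaussian noise and $d\le2n$, every algorithm has regret at least $d\sqrt n/(16\sqrt3)$ for some linear loss with $|\theta|^2=d^2/(48n)$. After adding $1/2$, this loss satisfies Assumption 3.1. This proves the term $d\sqrt n$, and it proves the whole theorem when $k=1$ or $d$ is bounded. So assume that $k\ge2$ and that $d$ exceeds a large absolute constant.

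### B.1 The Hard Instances

Let $q=\min\{k-1,\lfloor d/2\rfloor\}$ and $p=d-q$. Then $q\le p$ and $pq\ge dk/6$. After rescaling coordinates,
$$K=\{(x,z)\in\mathbb R^p\times\mathbb R^q:|x|^2+16|z|^2\le1\}.$$
In this appendix, put $\gamma=10^{-3}$ and
$$\varepsilon=\frac{\gamma(pq)^{2/3}}{\sqrt n},\qquad\sigma=\frac{p^{1/3}q^{4/3}}{\sqrt n},\qquad h=\gamma\sigma,\qquad\pi_0=\frac{\gamma^2pq^2}{n}\le\frac12 .$$
Draw $\theta\sim\mathcal N(0,\varepsilon^2I_p/p)$. Independently, draw $A\in\mathbb R^{q\times p}$ with i.i.d. $\mathcal N(0,\sigma^2/q)$ entries. The loss is $f=\frac12+\ell$, where
$$\ell(x,z)=\max\{|Ax-z|-\varepsilon,\ \langle\theta,x\rangle\}.$$
It is convex and depends on $q+1\le k$ linear features.

Let $S=\|A\|+|\theta|$. If $S\le1/4$, then $f$ satisfies Assumption 3.1. In that case the point $x=-\theta/(2|\theta|)$, $z=Ax$ shows that $\min_K\ell\le-\min\{\varepsilon,|\theta|/2\}$. If $S>1/4$, then $\ell+\min\{\varepsilon,|\theta|/2\}\le12S^2$ on $K$.

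The Paley–Zygmund inequality gives $\mathbb E\min\{\varepsilon,|\theta|/2\}\ge3\varepsilon/64$. The standard bound $\mathbb E\|A\|^2\le5p\sigma^2/q$ and the condition $n\ge C(dk)^2$ give $12\,\mathbb ES^2\le\varepsilon/64$.

Suppose that some algorithm has regret at most $n\varepsilon/64$ on every loss satisfying Assumption 3.1. Run it on the random loss $f$. Write its actions as $(x_t,z_t)$, and put $\delta_t=Ax_t-z_t$. The preceding bounds give $\mathbb E\sum_t\ell(x_t,z_t)\le-n\varepsilon/64$, and hence
$$\mathbb E\sum_t\langle\theta,x_t\rangle\le-\frac{n\varepsilon}{64},\qquad\mathbb E\sum_t|\delta_t|\le n\varepsilon .\tag{9}$$
We derive a contradiction. This proves the theorem, since $n\varepsilon$ has order $(dk)^{2/3}\sqrt n$.

### B.2 Discovered Directions and Their Scores

For the analysis only, we build subspaces $\{0\}=V_0\subseteq V_1\subseteq\cdots$ of $\mathbb R^p$. Write the component of $x_t$ orthogonal to $V_{t-1}$ as $r_te_t$, where $0\le r_t\le1$ and $e_t$ is a unit vector. Independently of the noise, draw a bit $b_t$ with success probability
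$$\pi_t=\pi_0\Big(1-\frac{|\delta_t|}{hr_t}\Big)_+^2 .$$
If $r_t=0$, we set $e_t=0$ and $\pi_t=0$. Add $e_t$ to the subspace when $b_t=1$. The added vectors are orthonormal, and their number is $m=\sum_tb_t\le p$.

Call round $t$ *close* if $|\delta_t|<hr_t/2$. A close round has $\pi_t\ge\pi_0/4$, so the expected number of close rounds is at most $4p/\pi_0$. Every other round has $r_t\le2|\delta_t|/h$.

Let $\iota_t$ indicate that the linear term attains the maximum in $\ell(x_t,z_t)$. Define, with $0/0=0$,
$$s_t=\sum_{j\le t}\zeta_j\iota_jr_je_j,\qquad M_t=\sum_{j\le t}\Big(\zeta_j(1-\iota_j)r_j-\frac{2\sqrt{\pi_0\pi_j}}h\cdot\frac{b_j-\pi_j}{\pi_j(1-\pi_j)}\Big)\frac{\delta_j}{|\delta_j|}\,e_j^\top .$$
Given $(\theta,A)$, both processes are martingales. When $\iota_t=1$ we have $|\delta_t|\le\varepsilon+|\theta|$. Separating the close rounds, and using $r_t^2\le r_t$ and (9) for the second bound, we obtain
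$$\mathbb E|s_n|^2\le\frac{16n\varepsilon^2}{h^2}+\frac{4p}{\pi_0},\qquad\mathbb E|M_n|^2\le\frac{2n\varepsilon}h+\frac{4p}{\pi_0}+\frac{8n\pi_0}{h^2}.$$
Substituting the parameters gives, for large $d$,
$$\begin{aligned}\frac{\varepsilon^2}{p^2}\,\mathbb E|s_n|^2&\le16\gamma^2+4(pq)^{-2/3}\le25\gamma^2,\\ \frac{h^2}{q^2}\,\mathbb E|M_n|^2&\le10\gamma^2p+4p^{2/3}\le16\gamma^2p .\end{aligned}\tag{10}$$
Conditional Jensen's inequality and orthonormality of the added vectors give
$$\mathbb E\sum_tb_t\langle s_t,e_t\rangle^2\le\mathbb E|s_n|^2,\qquad\mathbb E\sum_tb_t|M_te_t|^2\le\mathbb E|M_n|^2 .\tag{11}$$

Now fix a history up to round $t$, consisting of the algorithm's randomness, the observations and the bits. It determines $x_j,z_j,r_j,e_j$ for all $j\le t$. Its likelihood is a product of Gaussian and Bernoulli factors, and it is bounded and Lipschitz in $(\theta,A)$.

Since $e_t\perp V_{j-1}$, we have $\langle x_j,e_t\rangle=r_j\langle e_j,e_t\rangle$ for $j\le t$. So the log-likelihood has derivative $\langle s_t,e_t\rangle$ in the coordinate $\langle\theta,e_t\rangle$, and gradient $M_te_t$ in the coordinates $Ae_t$. Integrate by parts against the Gaussian prior in these coordinates, and then integrate over histories. This yields
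$$q\,\mathbb Eb_t=\mathbb E\Big[b_t\Big\langle\frac{\delta_t}{r_t},\ \frac q{\sigma^2}Ae_t-M_te_t\Big\rangle\Big],\tag{12}$$
$$\mathbb E\big[b_t\langle\theta,e_t\rangle^2\big]=\frac{\varepsilon^2}p\,\mathbb E\big[b_t\big(1+\langle\theta,e_t\rangle\langle s_t,e_t\rangle\big)\big],\tag{13}$$
$$\mathbb E\langle\theta,r_te_t\rangle=\frac{\varepsilon^2}p\,\mathbb E\langle s_t,r_te_t\rangle .\tag{14}$$
In (12) we used that $\delta_t/r_t$ has divergence $q$ in the coordinates $Ae_t$. All terms are integrable, by (10) and because $|\delta_t|/r_t\le h$ when $b_t=1$.

### B.3 The Contradiction

Sum (12) over $t$. Cauchy–Schwarz, (11) and $\mathbb E|A|^2=p\sigma^2$ give
$$q\,\mathbb Em\le h\sqrt{\mathbb Em}\,\Big(\frac{q\sqrt p}\sigma+\sqrt{\mathbb E|M_n|^2}\Big).$$
By (10), it follows that $\sqrt{\mathbb Em}\le5\gamma\sqrt p$.

Let $X^2=\mathbb E\sum_tb_t\langle\theta,e_t\rangle^2$, the expected squared norm of the projection of $\theta$ onto $V_n$. Summing (13) and using (10) and (11) gives $X^2\le(5\gamma\varepsilon)^2+5\gamma\varepsilon X$. Hence $X\le10\gamma\varepsilon$.

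Finally, $x_t-r_te_t$ lies in $V_n$ and has norm at most one. By (14) and (10),
$$\mathbb E\langle\theta,x_t\rangle\ge-X-5\gamma\varepsilon\ge-15\gamma\varepsilon>-\frac\varepsilon{64}$$
for every $t$. This contradicts (9). ∎

## C Technical Tools

**Lemma C.1 (Milman, 2015; Bizeul and Klartag, 2025).** *There are absolute constants $C$ and $\alpha\ge0$ such that the following holds. If the uniform distribution on a convex body $S\subset\mathbb R^d$ has mean zero and identity covariance, then*
$$w(S)\,w(S^\circ)\le Cd\log^\alpha(2d).$$

Milman proves $w(S)\le Cd\log^2(2d)$. Bizeul and Klartag bound $w(S^\circ)=\mathbb E\|G\|_S$ by a constant times a power of $\log(2d)$. Neither result requires $S$ to be symmetric.

The remaining two lemmas are standard.

**Lemma C.2 (Gaussian Facts).**

*(i) For convex $\psi$, the expectation of $\psi$ under $\mathcal N(0,\Sigma)$ is nondecreasing in $\Sigma$ for the positive semidefinite order.*

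*(ii) A compact convex set $S\ni0$ lies in the ball of radius $\sqrt{2\pi}\,w(S)$, so $h_S$ is Lipschitz with this constant. If $Z$ is a centered Gaussian vector with covariance at most $2I$, then $h_S(Z)$ has sub-exponential norm at most $Cw(S)$, and $\Pr[h_S(Z)>7\sqrt x\,w(S)]\le e^{-x}$ for $x\ge1$.*

*(iii) A chi-squared variable with $r$ degrees of freedom exceeds $2r+3x$ with probability at most $e^{-x}$.*

Part (i) is Jensen's inequality. Part (ii) follows from $h_S(G)\ge\langle u,G\rangle_+$ for $u\in S$, together with Gaussian concentration.

**Lemma C.3 (Bernstein Inequality for Martingales).** *Let $Z_1,\dots,Z_m$ be adapted, with $m\le N$. Suppose that each has conditional sub-exponential norm at most $b$, meaning $\mathbb E[e^{|Z_s|/b}\mid\text{past}]\le2$. For $1\le x\le N$, with probability at least $1-2e^{-x}$,*
$$\Big|\sum_{s\le m}\big(Z_s-\mathbb E[Z_s\mid\text{past}]\big)\Big|\le Cb\sqrt{Nx}.$$
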